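\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{url}

\renewcommand{\Pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Len}{\mathsf{Len}}
\newcommand{\len}{\operatorname{len}}

\begin{document}

\title{Length-Optimal Strategies for Frozen Lake\\ Can Be Exponentially Slow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Length-Optimal Strategies for Frozen Lake}
\institute{}
\maketitle

\begin{abstract}
Among the strategies that reach a target with maximal probability,
Busatto-Gaston et al.\ compute one that minimizes the conditional expected
number of steps. We determine how large this minimum can be in their
motivating example, Frozen Lake. Let the chosen direction have weight
$w\ge1$ and each perpendicular direction weight $1$, so that $w=1$ in the
classical environment and $w=10$ in their experiments. For every fixed $w$,
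the worst case over lakes with $N$ cells is $2^{\Theta(N)}$. The lower bound
holds on lakes of constant height, without inner walls, in which a suboptimal
strategy succeeds with probability $0.99$ within $O(1)$ steps. Relaxing
optimality does not always help: on other lakes without inner walls, the
target can be reached with probability $0.99$, but within
$2^{\Omega(N^{1/3})}$ steps only with probability $0.01$. Finally, among lakes
where the target can be reached almost surely, with inner walls allowed, the
worst case is $\Theta(N^2)$ for $w=1$ and $2^{\Theta(N)}$ for every $w>1$.
\end{abstract}

\section{Introduction}

In Frozen Lake, a robot has to cross a slippery grid and reach a target
without falling into a hole. A probabilistic model checker finds a strategy
that does so with maximal probability, but that strategy may wander for a very
long time. Busatto-Gaston, Chakraborty, Majumdar, Mukherjee, P\'erez and
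Raskin~\cite{BCMMPR} address this with a two-stage algorithm for Markov
decision processes (MDPs). In polynomial time, it returns a strategy attaining
\begin{equation}\label{eq:len}
 \Len=\min\bigl\{\E_{\sigma}(\len\mid\Diamond g)\ :\ \sigma\text{ maximizes }
 \Pr_{\sigma}(\Diamond g)\bigr\},
\end{equation}
where $\len$ is the number of steps until the target $g$ is reached. On the
ten $10\times10$ layouts that they tabulate, $\Len$ stays below $300$, while
the strategy of the model checker needs up to about $150\,000$ steps. One may
therefore hope that long walks come from careless tie-breaking, and that their
result can be strengthened by a polynomial bound on $\Len$ for Frozen Lake.

For general MDPs there is no such bound, because a Markov chain may drift away
from the target. This example does not carry over directly. The ice has no
preferred direction, the robot chooses where to push, and a hole only
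discourages some of its choices. In fact, with the classical dynamics, a robot
that can win almost surely can always cancel any drift
(Theorem~\ref{thm:quad}).

\paragraph*{Our contribution.}
We give the chosen direction weight $w$ and each perpendicular direction
weight $1$. Fix $w\ge1$ and $0<\eta<1/2$, and let $N$ be the number of cells.
The constants below may depend on $w$ and $\eta$.

First, we show that the generic upper bound $\Len\le2^{O(N)}$ is tight, already
on lakes of constant height without inner walls (Theorem~\ref{thm:exact}). On
these lakes some strategy reaches the target within $O(1)$ steps with
probability $1-\eta$. Yet every strategy that maximizes the success probability
reaches it within $2^{\Omega(N)}$ steps with probability at most $\eta$. Nothing
forces the robot to go backwards. It follows a narrow path, from which it
sometimes slips onto a wide road with holes at the far end. Every point of this
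road is slightly worse than the points well behind it, so an optimal robot runs
away from the target.

Secondly, we show that slowness can survive any relaxation of the first
objective that keeps the success probability above $\eta$. There are lakes
without inner walls where the target can be reached with probability $1-\eta$,
but where \emph{every} strategy reaches it within $2^{\Omega(N^{1/3})}$ steps
with probability at most $\eta$ (Theorem~\ref{thm:robust}).

Thirdly, we prove a dichotomy for lakes that can be won almost surely, allowing
inner walls as in~\cite{BCMMPR}. The worst case of $\Len$ is $\Theta(N^2)$ if
$w=1$ (Theorem~\ref{thm:quad}), and $2^{\Theta(N)}$, even on square lakes, if
$w>1$ (Theorem~\ref{thm:ratchet}). Thus, for the classical dynamics,
superpolynomial lengths occur only when failure is unavoidable, which is the
case that the conditional objective was designed for.

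\paragraph*{Related works.}
The criterion in Eq.~\ref{eq:len} was also studied in planning, by
Teichteil-K\"onigsbuch~\cite{TK} and by Kolobov, Mausam and Weld~\cite{KMW}.
Roche, Watanabe and Chanel~\cite{RWC} replace the maximal success probability
by a threshold, and Theorem~\ref{thm:robust} limits what this can gain on
Frozen Lake. Baier et al.~\cite{BKKW} give algorithms and hardness results for
maximal conditional expectations in general MDPs. Optimal navigation in
gridworlds with random defects is considered in~\cite{BP}. We are not aware of
an earlier superpolynomial lower bound on $\Len$ for Frozen Lake.

Our tools are classical: gambler's ruin, optional stopping, stationary flows
and commute times~\cite{LP}. Lemma~\ref{lem:visits} is a variant of Doob's
upcrossing argument. Producing a drift from a repeated asymmetric shape, as in
Theorem~\ref{thm:ratchet}, is the idea behind Brownian ratchets~\cite{Reimann}.

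\section{Preliminaries}

\subsection{Frozen Lake}

Throughout, $w\ge1$ is fixed and $q=1/(w+2)$.

\begin{definition}[Lake]
A lake is a rectangular grid whose cells are free, holes or walls, with a free
initial cell $s_0$ and a free target $g$. The outside of the grid counts as
wall. The lake is \emph{wall-free} if no cell of the grid is a wall.
\end{definition}

A lake defines an MDP in which $g$ and the holes are sinks. In any other free
cell, an action is a direction that does not point at a wall. The neighbour in
that direction has weight $w$, each perpendicular neighbour that is not a wall
has weight $1$, and the robot moves with probabilities proportional to these
weights. Every positive transition probability is at least $q$.

The experiments of~\cite{BCMMPR} use $w=10$. The classical environment~\cite{Gym}
has $w=1$ and wall-free lakes, and a move into the border leaves the robot in
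place. Theorems~\ref{thm:exact}--\ref{thm:quad} and their proofs also hold with
this border rule. In the first two it only affects the leftmost column, and in
the third it only makes a random walk lazy.

We write $X_t$ for the position at time $t$, and $\Val(x)$ for the maximal
probability of reaching $g$ from $x$. Strategies may use memory and
randomization. A strategy is \emph{optimal} if it attains $\Val$ from its
initial cell. We use the following standard facts~\cite{Puterman}. The process
$\Val(X_t)$ is a supermartingale under every strategy. Under an optimal strategy
it is a martingale, and the robot almost surely reaches $g$ or a cell of value
$0$. Some deterministic memoryless strategy is optimal from all cells.

\begin{lemma}\label{lem:upper}
If a lake has $N$ cells and $\Val(s_0)>0$, then $\Len\le Nq^{-2N}$.
\end{lemma}
\begin{proof}
Take a deterministic memoryless strategy that is optimal from all cells. From
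each cell of positive value, it reaches $g$ within $N$ steps with probability at
least $q^N$. So it spends at most $Nq^{-N}$ expected steps in such cells before
reaching $g$, and $\Val(s_0)\ge q^N$. \qed
\end{proof}

\subsection{Channels and Highways}

An action is \emph{safe} if it cannot lead into a hole, and a strategy is safe
if it plays only safe actions. Next to a hole, only the action pointing away
from the hole can be safe.

A \emph{channel} consists of two adjacent rows or columns of free cells. The
robot \emph{pushes across} if it points at the other cell of its cross-section.
The index of the cross-section then performs a lazy symmetric random walk. So,
from section $j$, the robot reaches section $a$ before section $0$ with
probability $j/a$. In a channel lined with holes, every safe strategy pushes
across.

A \emph{highway} consists of three adjacent rows of free cells. The robot
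\emph{retreats to the left} if it points left in the middle row, and points at
the middle row in the two side rows. It then stays in these rows. Retreating to
the right is symmetric. Let $\varphi(i)=\frac{11}{10}(\frac45)^i$.

\begin{lemma}\label{lem:retreat}
A robot retreating to the left gets $i$ columns to the right of its initial
column with probability at most $\varphi(i)$.
\end{lemma}
\begin{proof}
Give the middle cell of column $j$ the potential $(5/4)^j$, and the side cells
$\frac{11}{10}(5/4)^j$. This defines a supermartingale, because $w\ge1$ implies
\[
\tfrac45w+2\cdot\tfrac{11}{10}\le w+2
\quad\text{and}\quad
w+\tfrac{11}{10}\bigl(\tfrac54+\tfrac45\bigr)\le\tfrac{11}{10}(w+2).
\]
Optional stopping gives the bound. \qed
\end{proof}

We often count visits as follows. Suppose that, from each visit to a set, a run
ends within the next $m$ visits with probability at least $p$. Then the expected
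number of visits is at most $m/p$.

We also use the maximum principle for sequences: if $\kappa>2$, if
$\kappa e_j\le e_{j-1}+e_{j+1}$ for $0<j<\ell$, and if $e_0,e_\ell\le0$, then
$e_j\le0$ for all $j$. Define $2<z_0<z_1$ by
\[
z_0+z_0^{-1}=w+2-wq,\qquad z_1+z_1^{-1}=w+2 .
\]
If $(w+2)|e_j|\le|e_{j-1}|+|e_{j+1}|$ for $0<j<\ell$, then comparing $|e_j|$
with $|e_0|z_1^{-j}+|e_\ell|z_1^{j-\ell}$ gives
\begin{equation}\label{eq:decay}
|e_1|\le|e_0|/2+|e_\ell|\,z_1^{1-\ell}.
\end{equation}

\section{Ladders}

Both of our wall-free constructions start from the same layout. We fix an
integer $\ell_0\ge1$ with $\varphi(\ell_0)\le q/2$, the number
$R=14q^{-\ell_0-5}$, and an integer $m$ with $\varphi(m-3)\le1/(4R+4)$. The
integer $\ell>m$ will always be so large that
\begin{equation}\label{eq:theta}
\theta:=R\,\ell\,z_1^{1-\ell}\le q^5z_0^{-\ell}/8 .
\end{equation}

\begin{definition}[Ladder]
The ladder with parameters $n,r,\ell$ has rows $-(r+3),\dots,r+3$. From left to
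right it consists of \emph{junctions} $J_0,\dots,J_n$ of two columns each,
separated by \emph{segments} of $\ell-1$ columns, then a \emph{dead end} of
$\ell_0$ columns, and finally a column of holes. Junctions are free in the rows
$|y|\le r+2$. The segments and the dead end are free in the rows
$r\le|y|\le r+2$, which form two highways. All other cells are holes.
\end{definition}

We identify a junction with its set of free cells. Segment $k$ lies between
$J_{k-1}$ and $J_k$. We number its columns so that the right column of $J_{k-1}$
is column $0$ and the left column of $J_k$ is column $\ell$, and we call $\ell$
its \emph{length}. The \emph{gate} $G_k$ consists of the twelve cells of $J_k$
in the highways. The rest of $J_k$ is a vertical channel, the \emph{rung}.

We will open \emph{connectors} in the segments. A connector is a horizontal
channel, lined with holes, that joins two consecutive rungs. The rung cells
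adjacent to it are its \emph{mouths}. No row of a junction will contain two
mouths. See Figure~\ref{fig:ladder}.

\begin{figure}[t]
\centering
\begin{minipage}{0.5\textwidth}
\begin{verbatim}
r+3  ooooooooooooooooooooooo
     GG....GG....GG....GG..o
     GG....GG....GG....GG..o
  r  GG....GG....GG....GG..o
     ..oooo..oooo..oooo..ooo
     ..oooo..oooo..oooo..ooo
  4  ..oooo........oooo..ooo
  3  ..oooo........oooo..ooo
  2  ........oooo........ooo
  1  ........oooo........ooo
  0  ..oooo..oooo..oooo.gooo
     J0    J1    J2    J3
\end{verbatim}
\end{minipage}
\caption{The upper half of a ladder with the connectors of
Section~\ref{sec:exact}, not to scale. Holes are marked \texttt{o}, gates
\texttt{G} and the target \texttt{g}.}\label{fig:ladder}
\end{figure}

To the left of the dead end, every free cell has a safe action. A uniformly
random safe action leads to each free neighbour with probability at least $q/4$.
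The next lemma describes moves that the robot cannot prevent.

\begin{lemma}\label{lem:drag}
The following hold under every strategy, for $k\ge1$.
\begin{enumerate}
\item[(a)] From $G_n$, with probability at least $q^{\ell_0+4}$, the robot falls
into a hole within $\ell_0+4$ steps, visiting only highway cells on the way.
\item[(b)] From $G_k$, with probability at least $q^m$, after $m$ steps the robot
is in a hole, or in a highway at least $m-3$ columns to the left of $J_k$.
\item[(c)] In a row of the rung of $J_k$ not containing $g$, a robot playing safe
actions moves up one row within two steps, inside $J_k$, with probability at
least $q^2$. The same holds for moving down.
\end{enumerate}
\end{lemma}
\begin{proof}
An action excludes only one direction. So, of any two directions, one is taken
with probability at least $q$. In the upper highway, use the directions right
and up for (a), and left and up for (b), noting that a third move up ends in a
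hole. The lower highway is symmetric. For (c), a cell next to a hole pushes
across and slips up with probability $q$. From a mouth, the robot moves up or
across, and the cell across is next to a hole. \qed
\end{proof}

Suppose that segment $k$ has a connector and that $g\notin J_{k-1}$. The
\emph{crossing strategy} starts in $J_{k-1}$ and stops when it reaches another
junction. In the highways of the adjacent segments it retreats towards
$J_{k-1}$. In $G_{k-1}$, and in the mouths of the connectors of segment $k$, it
plays a uniformly random safe action. Everywhere else it pushes across. It is
safe and stops almost surely.

\begin{lemma}\label{lem:cross}
Let the segments adjacent to $J_{k-1}$ have length $L$. The crossing strategy
stops at a mouth of $J_k$ with probability at least $1-CrL\varphi(L)$, where $C$
depends only on $w$.
\end{lemma}
\begin{proof}
From $G_{k-1}$, the robot enters the rung within three steps with probability
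bounded below. With probability at least $1/(2r)$ it then reaches a row of a
connector of segment $k$ before returning to the gate. From there it enters that
connector with probability bounded below, and crosses it with probability $1/L$.
So it visits $G_{k-1}$ only $O(rL)$ times in expectation. The strategy can fail
only by traversing a highway. By Lemma~\ref{lem:retreat}, this follows a given
visit with probability at most $\varphi(L-1)$. \qed
\end{proof}

The last lemma of this section says that a risk transmitted along a highway is
felt by all cells of the previous gate, up to a factor that does not accumulate
from one segment to the next. By \emph{column~1} we mean the highway cells in
column $1$ of segment $k$.

\begin{lemma}\label{lem:harnack}
Let $k\ge2$, and let $f$ be a function on the free cells that is symmetric about
row $0$. Assume the following.
\begin{enumerate}
\item[(a)] Let $x$ be in $G_{k-1}$ or in a highway of segment $k$. Then $f\ge0$
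on the free neighbours of $x$, and $f(x)$ is the expected next value of $f$ under
some safe action.
\item[(b)] $1\le f\le R+1$ on $G_k$.
\item[(c)] $\max_{G_{k-1}}f\le\max_{\text{\rm column 1}}f+2\theta$.
\end{enumerate}
Then, for some $b\ge z_0^{-\ell}$, we have $q^5b\le f\le7b$ on $G_{k-1}$ and on
column~1.
\end{lemma}
\begin{proof}
Let $f_j^-,f_j^0,f_j^+$ be the values in column $j$ of the upper highway, from
bottom to top, and let $b_j=\min(f_j^-,f_j^+)$. For $0<j<\ell$, (a) gives
\begin{equation}\label{eq:side}
(w+2)f_j^\pm=wf_j^0+f_{j-1}^\pm+f_{j+1}^\pm,\qquad f_j^0\ge qb_j .
\end{equation}
Hence $(z_0+z_0^{-1})b_j\ge b_{j-1}+b_{j+1}$. Since $b_0\ge0$ and $b_\ell\ge1$,
the maximum principle yields
\[
b:=b_1\ge\frac{z_0-z_0^{-1}}{z_0^\ell-z_0^{-\ell}}\ge z_0^{-\ell}.
\]
On column 1 we have $f\ge qb$. At a cell of the upper half of $G_{k-1}$, the value
of $f$ is at least $q$ times its value at a free neighbour that lies to the right
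or above. At most four such moves lead to column 1. So $f\ge q^5b$ on $G_{k-1}$.

Let $M=\max_{G_{k-1}}f$. By Eq.~\ref{eq:side}, $f_1^0\le(w+2)b/w\le3b$, and
Eq.~\ref{eq:decay} applies to $e_j=f_j^+-f_j^-$. It gives $|e_1|\le M/2+\theta$.
Thus $f\le3b+M/2+\theta$ on column 1, and (c) gives $M\le6b+6\theta$. Both upper
bounds follow, since $\theta\le b/8$ by Eq.~\ref{eq:theta}. \qed
\end{proof}

\section{Length of Optimal Strategies}\label{sec:exact}

\subsection*{Problem statement.}
We look for wall-free lakes on which Lemma~\ref{lem:upper} is tight up to the
constant in the exponent, although the target is easy to reach.

Take a ladder with $r=B\ell$, where the integer $B$ depends only on $w$ and is
chosen in Lemma~\ref{lem:levels}. In every odd segment, open connectors in the
rows $\{1,2\}$ and $\{-1,-2\}$. In every even segment, open connectors in the
rows $\{3,4\}$ and $\{-3,-4\}$. Put $g$ in row $0$ of the right column of $J_n$.
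The function $\Val$ is symmetric about row $0$. The \emph{core} $Z_k$ consists of
the cells of $J_k$ in the rows $|y|\le4$. In this section, $o(1)$ refers to
$\ell\to\infty$, uniformly in $n$ and $k$.

\subsection{Values of Gates and Cores}

\begin{lemma}\label{lem:safe}
From $Z_n$, pushing across reaches $g$ before $G_n$ with probability $1-o(1)$.
For large $\ell$, optimal strategies play only safe actions to the left of the
dead end.
\end{lemma}
\begin{proof}
When pushing across, each visit to $Z_n$ is followed by $g$ within five steps
with probability at least $q^5$. It is followed by a run to $G_n$ with
probability at most $1/(r-4)$. This proves the first claim.

From $G_n$, retreat to $G_{n-1}$, cross to $Z_n$, and push across. By
Lemmas~\ref{lem:retreat} and~\ref{lem:cross}, this fails with probability at most
$\varphi(\ell_0)+o(1)<q$. From any other free cell to the left of the dead end,
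random safe actions almost surely lead to $G_n$ or $g$. So $\Val>1-q$ on all these
cells, whereas an unsafe action succeeds with probability at most $1-q$. \qed
\end{proof}

For $k\ge1$, let $p_k$ be the average of $\Val$ over the two mouths in $J_k$ of a
connector of segment $k$. By symmetry, both connectors give the same number. We
show that, at every junction, arriving by a highway is strictly worse than
arriving by a connector.

\begin{lemma}\label{lem:levels}
For a suitable $B$ and all large $\ell$, there are $\Delta_1,\dots,\Delta_n>0$
with
\begin{equation}\label{eq:inv}
\Delta_k\le p_k-\Val\le R\Delta_k\ \text{ on }G_k,\qquad
|p_k-\Val|\le\Delta_k\ \text{ on }Z_k .
\end{equation}
Moreover, for $k\ge2$, the function $f_k=(p_k-\Val)/\Delta_k+\theta$ is
nonnegative on $G_{k-1}$ and on the highways of segment $k$. It is $o(1)$ on
$G_{k-1}$ and on column~1.
\end{lemma}
\begin{proof}
We use backward induction. By Lemmas~\ref{lem:drag}(a) and~\ref{lem:safe},
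Eq.~\ref{eq:inv} holds for $k=n$ with $\Delta_n=q^{\ell_0+4}/2$. Assume it for
some $k\ge2$, and let $u=(p_k-\Val)/\Delta_k=f_k-\theta$. The process $u(X_t)$ is
a submartingale under every strategy, and a martingale under an optimal one. Let
$D$ be the set of free cells to the left of $J_k$ that are not in a connector of
segment $k$.

\emph{Exits through a connector are negligible.} In a connector of segment $k$,
push across from $x$ until column $0$ or $\ell$ is reached. Let $F(x)$ be the
expected payoff, where the payoff is $u$ in column $\ell$ and $0$ in column $0$.
The sum of $F$ over a cross-section is linear in the column. It vanishes at both
ends, by the definition of $p_k$. So the two values in column $j$ are $\pm e_j$,
with $(2w+2)e_j=e_{j-1}+e_{j+1}$. By Eq.~\ref{eq:decay}, $|e_1|\le\theta/\ell$.

Each entry into a connector leads to $J_k$ with probability $1/\ell$, so the
expected number of entries before reaching $J_k$ is at most $\ell$. Consider a
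safe strategy that starts in $D$ and stops at a time $\tau$, either in $D$ or at
its first visit to $J_k$. Summing over the entries, we obtain
\begin{equation}\label{eq:conn}
\bigl|\E\bigl(u(X_\tau)\,\mathbf 1_{X_\tau\in Z_k}\bigr)\bigr|\le\theta .
\end{equation}

\emph{The gate.} Apply Eq.~\ref{eq:conn} to an optimal strategy stopped at $J_k$.
Since $u\ge1$ on $G_k$, we get $u\ge-\theta$, that is, $f_k\ge0$, on $D$. With
Lemma~\ref{lem:safe} and Eq.~\ref{eq:inv}, this gives conditions (a) and (b) of
Lemma~\ref{lem:harnack} for $f_k$. For condition (c), apply Eq.~\ref{eq:conn} to
random safe actions, started in $G_{k-1}$ and stopped at column 1 or at $Z_k$.
Hence $q^5b\le f_k\le7b$ on $G_{k-1}$ and on column 1, for some
$b\ge z_0^{-\ell}$.

Random safe actions stopped at $J_k$ also show that $u\le R$ on $D$. So the
crossing strategy gives $f_k\le R\cdot Cr\ell\varphi(\ell)+2\theta=o(1)$ on
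$G_{k-1}$. Therefore $b=o(1)$, which proves the claims about $f_k$.

\emph{The core.} Run the crossing strategy from $Z_{k-1}$ until $Z_k$ or
$G_{k-1}$. From each visit to $Z_{k-1}$, it crosses a connector within a bounded
number of visits with probability $\Omega(1/\ell)$. Each visit is followed by a
run to the gate with probability at most $1/(r-4)$. So the gate is reached with
probability at most $C'/B$, where $C'$ depends only on $w$. Choose
$B\ge28C'q^{-5}$. By Eqs.~\ref{eq:conn} and~\ref{eq:theta},
\[
0\le f_k\le7bC'/B+2\theta\le q^5b/2\quad\text{on }Z_{k-1}.
\]
The number $p_{k-1}$ is an average of values in $Z_{k-1}$, and $R\ge14q^{-5}$. So
Eq.~\ref{eq:inv} holds for $k-1$ with $\Delta_{k-1}=\Delta_kq^5b/2$. \qed
\end{proof}

\subsection{Drift of Optimal Strategies}

We call the sets $G_k$ and $Z_k$ the \emph{stations of level $k$}. From a station,
the \emph{next} station is the first different one that the robot visits. After
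$Z_k$ it is $Z_{k-1}$, $Z_{k+1}$ or $G_k$. After $G_k$ it is $G_{k-1}$, $G_{k+1}$
or $Z_k$.

\begin{lemma}\label{lem:drift}
Let $2\le k<n$ and $\delta=q^{18}/(18B)$. Under every optimal strategy, and after
every history of positive probability, the following hold.
\begin{enumerate}
\item[(a)] From $Z_k$, we have
$\Pr(\text{next is }G_k)\ge\delta\cdot\Pr(\text{next is }Z_{k+1})$.
\item[(b)] From $G_k$, we have $\Pr(\text{next is }G_{k-1})=1-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Split the visits to $Z_k$ into blocks of $18$. A block ends with a crossing to
$Z_{k+1}$ with probability at most $18/\ell$. By Lemma~\ref{lem:drag}(c), applied
to at most nine rows, it ends with a run to $G_k$ with probability at least
$q^{18}/r$. Now sum over the blocks.

(b) Let $x$ be a highway cell of segment $k$, at least $m-3$ columns from $J_k$.
Retreating from $x$ until $G_{k-1}$ or $G_k$ shows that
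\[
f_k(x)\le(R+1)\varphi(m-3)+o(1)\le1/2 .
\]
Under the optimal strategy, $f_k$ is a nonnegative martingale until one of these
gates is reached, and $f_k\ge1$ on $G_k$. So, from $x$, the robot reaches
$G_{k-1}$ first with probability at least $1/2$. By Lemma~\ref{lem:drag}(b), the
expected number of visits to $G_k$ before the next station is at most $2mq^{-m}$.
This bound does not depend on $\ell$.

Each visit is followed by a run to $Z_k$ with probability at most $1/(r-4)$. It is
followed by a run to $G_{k+1}$ with probability $o(1)$. Indeed, the nonnegative
martingale $f_{k+1}$ would have to rise from $o(1)$ on column 1 to at least $1$.
\qed
\end{proof}

We can now prove the first lower bound.

\begin{theorem}\label{thm:exact}
Let $w\ge1$ and $0<\eta<1/2$. There are $c,C>0$ such that, for all large $N$, some
wall-free lake with at most $N$ cells and at most $C$ rows has the following
properties.
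\begin{enumerate}
\item Some strategy has $\Pr(\len\le C)\ge1-\eta$ and
$\E(\len\mid\Diamond g)\le C$.
\item Every optimal strategy has $\Pr(\len\le2^{cN})\le\eta$.
\end{enumerate}
In particular, the largest value of $\Len$ over wall-free lakes with at most $N$
cells and $\Val(s_0)>0$ is $2^{\Theta(N)}$.
\end{theorem}
\begin{proof}
Let $\rho=1+\delta/2$, and choose $i\ge1$ with $2\rho^{-i}\le\eta/2$. Neither
depends on $\ell$. Fix $\ell$ large in terms of $w$ and $\eta$, take $n=\Theta(N)$
as large as fits, and put $s_0$ in $Z_{n-i}$.

For the first claim, use the crossing strategy $i$ times and then push across in
$J_n$. This succeeds with probability at least $1-\eta/2$, by
Lemmas~\ref{lem:cross} and~\ref{lem:safe}. It only uses a part of the lake whose
shape is determined by the parity of $n$. So it succeeds with probability at least
$1-\eta$ within a number of steps independent of $n$. After that many steps, or
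after a failure, choose uniformly among all actions. The height is bounded and the
top row consists of holes, so a sink is then reached in bounded expected time.

For the second claim, give $Z_k$ the potential $\rho^k$ and $G_k$ the potential
$\rho^k/2$. Let $2\le k<n$. From $Z_k$, the expected change of potential at the
next station is at most
\[
\rho^k\bigl((\rho-1)\Pr(\text{next is }Z_{k+1})
-\tfrac12\Pr(\text{next is }G_k)\bigr)\le0 .
\]
From $G_k$, the expected potential is multiplied by at most $1/\rho+o(1)\le1$. So
the potential is a supermartingale until level $1$ or level $n$ is reached.

From $s_0$, the robot therefore reaches level $n$ before level $1$ with
probability at most $2\rho^{-i}\le\eta/2$. From each later arrival at level $2$, it
does so with probability at most $2\rho^{2-n}$. Hence
$\Pr(\len\le T)\le\eta/2+2T\rho^{2-n}$, which gives the second claim. Since
$\Val(s_0)\ge1-\eta$, we get $\Len\ge(1-2\eta)2^{cN}$. Lemma~\ref{lem:upper} gives
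the matching upper bound. \qed
\end{proof}

\section{Length of Suboptimal Strategies}\label{sec:robust}

\subsection*{Problem statement.}
In the previous lakes, the slow strategies gain very little. We now look for
wall-free lakes on which they gain almost everything.

We again join the rungs by a path of connectors. This time we tune the path so
that, at each junction, the probability of finishing it is proportional to the
risk of standing in the gate. A robot that slips off the path visits the gate only
a few times before it has retreated. A robot that takes a shortcut along the
highway must visit the gate about $r$ times to climb the rung once. This factor
$r$ separates the slow strategies from the fast ones.

In this section $\ell$ is a large constant depending only on $w$, and so are the
positive constants $C,C_1,C_2,\Lambda$. The value of $C$ may change from line to
line. We take $n$ large and $n^2\le r\le n^3$. Segment $1$ is given length $n$
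instead of $\ell$.

\subsection{Balancing Risk and Progress}

First consider the ladder without connectors and without a target. Let $\zeta(x)$
be the minimal probability of falling into a hole before reaching $J_0$, starting
from $x$. Let $\zeta_k=\max_{G_k}\zeta$.

\begin{lemma}\label{lem:zeta}
To the left of the dead end, $\zeta\le q/2$ on free cells, and the actions
attaining $\zeta$ are safe. For $k\ge1$, we have $\zeta\le\zeta_k$ on $J_k$ and
$\zeta\ge\zeta_k/R$ on $G_k$. Moreover, $\zeta_n\ge q^{\ell_0+4}$ and
\[
\zeta_k/\Lambda\le\zeta_{k-1}\le\varphi(\ell)\,\zeta_k\le\zeta_k/2
\qquad(2\le k\le n).
\]
\end{lemma}
\begin{proof}
The upper bounds follow by pushing across until a gate is reached and then
retreating to $J_0$. An unsafe action has risk at least $q$, so it is not optimal.
Lemma~\ref{lem:drag}(a) gives the claims about $G_n$.

Suppose that $\zeta\ge\zeta_k/R$ on $G_k$, where $k\ge2$. Apply
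Lemma~\ref{lem:harnack} to $f=\zeta/\min_{G_k}\zeta$. Its condition (c) holds
because random safe actions lead from $G_{k-1}$ to column 1 or to $J_0$, where
$f=0$. So the values on $G_{k-1}$ differ by a factor at most $7q^{-5}\le R$. They
are at least $\zeta_k/\Lambda$ for $\Lambda=Rq^{-5}z_0^{\ell}$. \qed
\end{proof}

We keep this function $\zeta$ while modifying the lake. Put $g$ in row $0$ of a
junction $J_K$, with $1\le K\le n$ chosen later. For $1\le k\le K$, open one
connector in segment $k$, in the rows $(-1)^k(r-a_k)$ and $(-1)^k(r-a_k-1)$. Here
$2\le a_k\le r/2$ is its distance from the nearer highway. Put $s_0$ in $G_0$.

Let $\alpha(x)$ be the maximal probability, over \emph{safe} strategies, of
reaching $g$ from $x$ without visiting a gate. We set $\alpha=0$ on highways and
holes. Let $E_k$ be the pair of mouths of connector $k$ in $J_k$. Let
$\alpha_k=\max_{E_k}\alpha$ and $\alpha_{K+1}=1$. For $k<K$, a path from $J_k$ to
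$g$ that avoids the gates passes through $E_{k+1}$. Hence $\alpha\le\alpha_{k+1}$
on $J_k$ for $0\le k\le K$. Pushing across shows that $\alpha\ge q\alpha_k$ on
$E_k$.

\begin{lemma}\label{lem:tune}
The numbers $a_k$ can be chosen so that $a:=\min_ka_k\ge r/C$ and
\[
\zeta_k/(C\zeta_K)\le\alpha_k\le\zeta_k/\zeta_K\qquad(1\le k\le K).
\]
\end{lemma}
\begin{proof}
We first show that, whichever of the connectors $1,\dots,k-1$ are open,
\begin{equation}\label{eq:step}
\frac{a_k}{C_1\ell r}\,\alpha_{k+1}\le\alpha_k\le\frac{C_1a_k}{r}\,\alpha_{k+1},
\end{equation}
where $C_1\ge1$ does not depend on $\ell$.

For the lower bound, push across from $E_k$. With probability at least $a_k/(2r)$,
this reaches a row of connector $k+1$ (row $0$ if $k=K$) before the gate. From
there the robot can reach $E_{k+1}$ (or $g$) with probability at least $q^2/\ell$.

For the upper bound, consider the two rows of $J_k$ that contain $E_k$. By
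Lemma~\ref{lem:drag}(c), from each visit to them the robot runs to the gate within
four visits with probability at least $q^4/a_k$. So there are at most $4a_kq^{-4}$
visits in expectation. Each is followed by a run to row $0$ with probability at
most $3/r$, and such a run is needed for success. This proves Eq.~\ref{eq:step}.

Let $y_k=\zeta_k/(4C_1\zeta_K)$. We open the connectors in the order $K,\dots,1$.
Let $\alpha^\circ_{k+1}$ be the value of $\alpha_{k+1}$ just before connector $k$
is opened, and choose $a_k=\lceil ry_k/\alpha^\circ_{k+1}\rceil$. We maintain the
invariant
\begin{equation}\label{eq:range}
\frac1{4C_1\Lambda}\le\frac{y_k}{\alpha^\circ_{k+1}}\le\frac1{4C_1},
\end{equation}
which holds for $k=K$. It implies
$r/(4C_1\Lambda)\le a_k\le2ry_k/\alpha^\circ_{k+1}\le r/(2C_1)$.

Consider any stage at which connector $k$ is open. Until it visits $E_k$ or a gate,
a robot starting in $E_{k+1}$ sees the same lake as before that connector was
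opened. Therefore
\[
\alpha^\circ_{k+1}\le\alpha_{k+1}\le\alpha^\circ_{k+1}+\alpha_k
\le\alpha^\circ_{k+1}+\alpha_{k+1}/2 .
\]
So $\alpha_{k+1}\le2\alpha^\circ_{k+1}$, and Eq.~\ref{eq:step} gives
$y_k/(C_1\ell)\le\alpha_k\le4C_1y_k$. At the final stage, these are the claimed
bounds. If $k\ge2$, they also apply to $\alpha_k^\circ$, and Lemma~\ref{lem:zeta}
gives
\[
1/(4C_1\Lambda)\le y_{k-1}/\alpha^\circ_k\le C_1\ell\varphi(\ell).
\]
For large $\ell$, this is Eq.~\ref{eq:range} for $k-1$. \qed
\end{proof}

\subsection{Slow and Fast Strategies}

\begin{lemma}\label{lem:slow}
$\Val(s_0)\ge1-C_2n\zeta_K$.
\end{lemma}
\begin{proof}
The robot plays in rounds, each starting in $J_0$. It first uses the crossing
strategy. Segment $1$ has length $n$, so by Lemma~\ref{lem:cross} this leads to
$E_1$ with probability at least $1/2$, and otherwise to $G_1$. From $E_1$, it
follows a safe strategy attaining $\alpha$, until it reaches $g$ or a gate. From a
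gate, it follows a strategy attaining $\zeta$, until it returns to $J_0$. This last
strategy never enters a connector, since the connectors were holes when $\zeta$ was
defined. Each round ends almost surely.

A round reaches $g$ with probability at least $q\alpha_1/2$. In the second phase
$\alpha(X_t)$ is a martingale, so that phase visits $E_k$ with probability at most
$\alpha_1/(q\alpha_k)$. It must visit $E_k$ in order to end in $G_k$. By
Lemma~\ref{lem:tune}, a round ends in a hole with probability at most
\[
\zeta_1+\sum_{k=1}^K\frac{\alpha_1}{q\alpha_k}\,\zeta_k\le CK\zeta_K\alpha_1 .
\]
The expected number of rounds is at most $2/(q\alpha_1)$, and the claim follows.
\qed
\end{proof}

Now fix an arbitrary strategy, which need not be safe, and an integer $T\ge1$. Let
$V_k$ be the expected number of visits to $G_k$ before time $T$, and let
$S=\sum_{k=1}^n\zeta_kV_k$.

\begin{lemma}\label{lem:visits}
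$S\le Cn$.
\end{lemma}
\begin{proof}
We cut off $\zeta$ along the rungs. Let $Y=1$ on holes, $Y=\zeta$ on highways, and
$Y=0$ on connectors and on $J_0$. At a cell of the rung of $J_k$, $k\ge1$, at
distance $j$ from $G_k$, let $Y=(\zeta-\zeta_kj/a)^+$. By Lemma~\ref{lem:zeta}, this
vanishes for $j\ge a$, and in particular at the mouths and at $g$.

A step from $G_k$ decreases $Y$ by at most $\zeta_k/a$ in expectation. No other step
decreases it in expectation. This is clear where $Y=0$, and on the highways it
follows from the definition of $\zeta$. In a rung cell with $j<a$, the safe action
makes $j$ a martingale and $\zeta$ a submartingale. An unsafe action there gives
$Y$ an expected value of at least $q>\zeta$.

Let $L_t$ be the sum of the charges $\zeta_k/a$ over all gate visits before time
$t$. Then $Y(X_t)+L_t$ is a submartingale, and $\E(L_T)=S/a$. Fix $k\ge1$, and let
$h=\min_{G_k}\zeta\ge\zeta_k/R$. By Jensen's inequality,
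\[
M_t=(Y(X_t)-h)^++L_t=Y(X_t)+L_t-h+(h-Y(X_t))^+
\]
is a submartingale too. It satisfies $M_0\ge0$ and $\E(M_T)\le1+S/a$.

Start a \emph{trial} of $m$ steps whenever the robot is in $G_k$ at a time at most
$T-m$ and no trial is running. The expected number of trials is at least $V_k/m-1$.
Call a trial \emph{low} if it ends in a highway at least $m-3$ columns to the left of
$J_k$. At such a cell, retreating shows that $Y\le\varphi(m-3)\zeta_k\le h/2$. By
Lemma~\ref{lem:drag}(b), each trial is low or ends in a hole with probability at
least $q^m$. At most one trial ends in a hole.

The term $(h-Y)^+$ is zero when a trial starts. So the expected increase of $M_t$
over a trial is at least $h/2$ times the probability that the trial is low. Summing
over the trials gives
\[
\frac h2\Bigl(q^m\bigl(V_k/m-1\bigr)-1\Bigr)\le1+S/a .
\]
Thus $\zeta_kV_k\le C(1+S/a)$ for every $k$, and $S\le Cn(1+S/a)$. The claim follows
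because $S$ is finite and $n/a\to0$. \qed
\end{proof}

The function $\alpha$ only accounts for safe actions. To control the unsafe ones, we
show that a single step changes it very little.

\begin{lemma}\label{lem:flat}
If $x$ is a free cell outside the highways and $y$ is a neighbour of $x$, then
$\alpha(y)\le\alpha(x)+\alpha_1+C/\sqrt r$.
\end{lemma}
\begin{proof}
We may assume that $\alpha(y)>0$. If $y$ is in $J_0$, in connector $1$ or in $E_1$,
then $\alpha(y)\le\alpha_1$. If $y$ is in another rung, within distance $\sqrt r$ of
the gate, then $\alpha(y)\le\sqrt r/a\le C/\sqrt r$. In the remaining cases, it
suffices to lead the robot safely from $x$ to $y$ or $g$, avoiding the gates, with
probability $1-C/\sqrt r$.

If $x$ and $y$ lie in the same rung, push across. From the row of $y$ or an adjacent
row, the robot hits $y$ or $g$ within two steps with probability at least $q^2$. A
visit to these three rows is followed by a run to the gate with probability
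$O(1/\sqrt r)$.

Otherwise $x$ and $y$ lie in the set formed by a connector of length $\ell$ and its
two rows in the adjacent rungs. This set has bounded size. Play random safe actions
in it, and push across elsewhere. The expected number of visits to the set before $y$
is bounded. Each is followed by a run to a gate with probability at most $1/a$. \qed
\end{proof}

\begin{theorem}\label{thm:robust}
Let $w\ge1$ and $0<\eta<1/2$. There is $c>0$ such that, for all large $N$, some
wall-free lake with at most $N$ cells has the following properties.
\begin{enumerate}
\item $\Val(s_0)\ge1-\eta$.
\item Every strategy has $\Pr\bigl(\len\le2^{cN^{1/3}}\bigr)\le\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r=Dn^2$, where the integer $D$ is large in terms of $w$ and $\eta$. The lake has
$\Theta(n^3)$ cells, so we can take $n=\Theta(N^{1/3})$. Let $K$ be maximal with
$\zeta_K\le\eta/(C_2n)$. By Lemma~\ref{lem:zeta}, $K\ge n-O(\log n)$ and
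$\zeta_K\ge\eta/(C_2\Lambda n)$. Lemma~\ref{lem:slow} gives the first claim.

For the second claim, we have $\Pr(\len\le T)\le\E(\alpha(X_T))$ and $\alpha(s_0)=0$.
Only three kinds of step can increase $\alpha$ in expectation.
\begin{itemize}
\item A step from $G_0$ gains at most $\alpha_1\le\zeta_1/\zeta_K\le2^{1-K}$.
\item A step from $G_k$, $1\le k\le K$, gains at most $\alpha_{k+1}/a$, by gambler's
ruin in the rung. By Lemmas~\ref{lem:zeta} and~\ref{lem:tune}, this is at most
$C\zeta_k/(r\zeta_K)$.
\item An unsafe action outside the highways gains at most $\alpha_1+C/\sqrt r$, by
Lemma~\ref{lem:flat}. The expected number of unsafe actions is at most $1/q$.
\end{itemize}
Adding up the gains and using Lemma~\ref{lem:visits}, we get
\[
\Pr(\len\le T)\le C\Bigl(T2^{-K}+\frac{S}{r\zeta_K}+\frac1{\sqrt r}\Bigr)
\le C\Bigl(T2^{-K}+\frac1{\eta D}+\frac1n\Bigr).
\]
For $T=\lfloor2^{n/2}\rfloor$, this is at most $\eta$ when $D$ and then $n$ are large
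enough. \qed
\end{proof}

\section{Lakes That Can Be Won Almost Surely}

\subsection*{Problem statement.}
We now assume that $\Val(s_0)=1$ and allow inner walls. We determine the worst case
of $\Len$ for each $w\ge1$.

\subsection{Uniform Slips}

\begin{theorem}\label{thm:quad}
Let $w=1$. The largest value of $\Len$ over lakes with at most $N$ cells and
$\Val(s_0)=1$ is $\Theta(N^2)$. The lower bound holds on wall-free lakes.
\end{theorem}
\begin{proof}
Let $W$ be the connected component of $s_0$ in the set of cells of value $1$. It
contains $g$. We claim that, from each $x\in W\setminus\{g\}$, the robot can move to a
uniformly random neighbour in $W$.

Some action at $x$ stays in $W$, and an action excludes only one direction. If $x$ has
a neighbour that is neither a wall nor in $W$, this action is therefore the required
one. Otherwise, if $x$ is next to exactly one wall, point away from that wall. In the
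remaining cases, choose an action uniformly at random.

The resulting simple random walk on $W$ reaches $g$ almost surely. On a connected
graph with at most $N$ vertices and $2N$ edges, expected hitting times are at most
$4N^2$, by the commute time identity~\cite{LP}.

For the lower bound, take four rows, the outer two consisting of holes, with $s_0$ and
$g$ at opposite ends. The only optimal strategy pushes across, and it needs
$\Omega(N^2)$ steps in expectation. \qed
\end{proof}

\subsection{Non-uniform Slips}

For $w>1$, the walk around a bend need not be reversible. We repeat a bend with a
small backward bias. Take a simple axis-parallel curve along the cell boundaries,
with $K$ turns. We require its sides to have length at least $10$, and
non-consecutive sides to be at distance at least $10$. A scaled Hilbert curve achieves
$K=\Omega(n^2)$ in an $n\times n$ grid.

Along each side, place a channel lined with holes. At each turn, place the pattern of
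Figure~\ref{fig:bend}, rotated or reflected to match the directions in which the curve
arrives and leaves. All other cells are walls. We write $x_i$ and $y_i$ for the cells
$x$ and $y$ of turn $i$.

\begin{figure}[t]
\centering
\begin{minipage}{0.25\textwidth}
\begin{verbatim}
# # o . . o
# # o u v o
o o o y z #
. . e x o #
. . . # # #
o o o # # #
\end{verbatim}
\end{minipage}
\caption{A turn, entered from the left and left at the top. Walls are marked
\texttt{\#} and holes \texttt{o}. All other cells are free.}\label{fig:bend}
\end{figure}

Every free cell is next to exactly one hole and has exactly one safe action. These
actions define an irreducible Markov chain on the free cells. Let $\mu$ be its
stationary distribution, divided at each cell by the total weight of the moves from
that cell. The stationary flow along a move is then $\mu$ times the weight of the move.

\begin{lemma}\label{lem:ratchet}
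For $w>1$ there is $\beta<1$, depending only on $w$, such that
$\mu(x_{i+1})\le\beta\,\mu(x_i)$ for $1\le i<K$.
\end{lemma}
\begin{proof}
The edge between $x_i$ and $y_i$ is a bridge with weight $1$ in both directions. So
$\mu(x_i)=\mu(y_i)$. Number the cross-sections of the channel between turns $i$ and
$i+1$ by $1,\dots,L$, starting with $\{u,v\}$; here $L\ge2$. The flows between
consecutive sections balance, so all sections have the same total measure. After
scaling, the measures in section $j$ are $1-\delta_j$ on the side of $u$ and
$1+\delta_j$ on the side of $v$.

For $1<j<L$, the balance equations give $(2w+2)\delta_j=\delta_{j-1}+\delta_{j+1}$. At
turn $i+1$ they give $w\mu(x_{i+1})=\mu(e)$, and then $(2w+1)\delta_L=\delta_{L-1}$.
Hence $|\delta_L|\le|\delta_1|/3$, and $\delta_2=\lambda\delta_1$ for some
$0<\lambda\le1/3$. Let $\kappa=2w+2-\lambda$.

At turn $i$, the balance equations at $y$, $z$ and $u$ read
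\[
(w+1)\mu(y)=\mu(z)+1-\delta_1,\qquad (w+1)\mu(z)=w\mu(y)+1+\delta_1,
\]
\[
\mu(y)=1-\kappa\delta_1 .
\]
The first two give $(w^2+w+1)\mu(y)=w+2-w\delta_1$. Combining this with the third, we
obtain
\[
\delta_1=\frac{w^2-1}{\kappa(w^2+w+1)-w}\ge\delta^*:=\frac{w-1}{2(w^2+w+1)}>0,
\]
\[
w\mu(y)=1+\frac{\kappa-w}{w+1}\,\delta_1\ge1+\delta_1 .
\]
On the other hand, $w\mu(x_{i+1})=\mu(e)\le1+\delta_1/3$. So we can take
$\beta=(1+\delta^*/3)/(1+\delta^*)$. \qed
\end{proof}

\begin{theorem}\label{thm:ratchet}
Let $w>1$. There is $c>0$ such that, for all large $n$, some $n\times n$ lake with
inner walls has $\Val(s_0)=1$, while every strategy has
$\Pr\bigl(\len\le2^{cn^2}\bigr)\le2^{-cn^2}$. In particular, the largest value of
$\Len$ over $n\times n$ lakes with $\Val(s_0)=1$ is $2^{\Theta(n^2)}$.
\end{theorem}
\begin{proof}
Take $s_0=x_1$ and $g=x_K$. The safe strategy reaches $g$ almost surely. Let $f(s)$ be
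the probability that, from $s$, it reaches $x_K$ before $x_1$, and let $f=0$ on holes.
In the irreducible chain, the expected number of visits to $x_K$ between two visits to
$x_1$ is $\mu(x_K)/\mu(x_1)$. So Lemma~\ref{lem:ratchet} gives
$f(y_1)\le(w+1)\beta^{K-1}$.

Choose $0<\varepsilon<1$ with $(1-q)q^{-\varepsilon}\le1$. Let $s$ be a free cell
strictly between $x_1$ and $x_K$. By concavity, the safe action at $s$ does not
increase $f^\varepsilon$ in expectation. Every free neighbour $s'$ of $s$ has
$f(s')\le f(s)/q$. So an unsafe action gives $f^\varepsilon$ an expected value of at
most $(1-q)q^{-\varepsilon}f(s)^\varepsilon\le f(s)^\varepsilon$.

Under every strategy, a move from $x_1$ to $y_1$ therefore leads to $g$ before $x_1$
with probability at most $f(y_1)^\varepsilon$. Hence
$\Pr(\len\le T)\le Tf(y_1)^\varepsilon\le T\,2^{-\Omega(n^2)}$. The upper bound on
$\Len$ is Lemma~\ref{lem:upper}. \qed
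\end{proof}

\section{Discussion}

The algorithm of~\cite{BCMMPR} removes every avoidable step from an optimal strategy.
Theorem~\ref{thm:exact} shows that, in the worst case, what remains on Frozen Lake is
exponential in the number of cells, like the generic bound of Lemma~\ref{lem:upper}.
One motivation given in~\cite{BCMMPR} is the use of strategies in simulations of
bounded length. On the lakes of Theorem~\ref{thm:robust}, a simulation of polynomial
length reaches the target with probability at most $\eta$ under any strategy, although
the value is at least $1-\eta$.

Our results are asymptotic and the constants are very large, so they say nothing about
small or random layouts. The wall-free lakes are also far from square. Padded with
holes to size $n\times n$, they give $2^{\Omega(n)}$ in Theorem~\ref{thm:exact} and
$2^{\Omega(\sqrt n)}$ in Theorem~\ref{thm:robust}.

We leave three questions open. Can $\Len$ be $2^{\Omega(n^2)}$ on wall-free
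$n\times n$ lakes? Can the exponent $1/3$ in Theorem~\ref{thm:robust} be improved? Is
$\Len$ polynomially bounded on wall-free lakes of value $1$ when $w>1$?

\end{document}
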